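# Learning Gaussian Graphical Models with Bounded Memory and Repeated Access to the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for Gaussian graphical model selection discard each sample after use, but their internal state can be larger than the data set. We determine what can be learned with $s$ bits of memory when the learner may reread the data any number of times. For well-conditioned models with $p$ nodes and edge strength $\kappa$, and for $s\ge p$, the adjacency lists can be recovered in $q$ passes over $m$ samples if and only if, up to logarithmic factors,
$$m\gtrsim \frac1{\kappa^2}\qquad\text{and}\qquad qm\gtrsim \frac{p^2}{\kappa^2(s+\kappa^4s^2)}.$$
We also consider algorithms that have random access to unlimited data and may print edges in any order. These need time $\Omega(p^2/s)$, even for forests of maximum degree two. The lower bounds use no complexity assumptions.

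## 1 Introduction

The graph of a Gaussian vector records which pairs of coordinates remain dependent after conditioning on all the others. Recovering it from independent samples is a basic task in high-dimensional statistics, and algorithms for it are usually compared by sample size and running time.

Chaturvedi and Scarlett [2020] adapted the multiplicative weights method of Klivans and Meka [2017] to this task. Their algorithm runs in time $O(mp^2)$ and can process samples online without storing them. Its online form nevertheless keeps $\Theta(p^2)$ weights, which is more than the whole data set when $m\ll p$. Treating fewer nodes at once saves memory, but the data must then be read repeatedly.

In this paper, we ask how much rereading is unavoidable, and whether quadratic time is necessary when memory is small.

### 1.1 Related Work

**Learning Gaussian graphical models.** Neighborhood regression [Meinshausen and Bühlmann, 2006] recovers the graph one adjacency list at a time. Wang et al. [2010] proved sample complexity lower bounds. Upper bounds under various assumptions were given by Cai et al. [2016], Misra et al. [2020] and Kelner et al. [2020]. None of these works restricts memory. For Ising models, Bresler [2015] asked whether subquadratic or even nearly linear time is possible, in view of fast correlation search [Valiant, 2015].

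**Learning with bounded memory.** The closest work is that of Dagan and Shamir [2018], which builds on Shamir [2014] and Braverman et al. [2016]. They proved that finding one Gaussian pair with correlation $\kappa$ requires $qms=\tilde\Omega(p^2/\kappa^2)$, provided that $\kappa=\tilde O(p^{-3})$. They observed that this bound cannot hold in general for $\kappa\gg p^{-1/2}$, and left the remaining regimes open. They also noted that allowing random access in their problem raises difficult questions in complexity theory.

More recent trade-offs concern the detection of planted structures [Garg et al., 2026] and one-pass non-Gaussian component analysis [Pensia et al., 2026]. All of these problems have short answers. Our bounds exploit the fact that a graph is a long answer.

**Time–space trade-offs.** We use the method of Borodin and Cook [1982], which divides a computation into segments and shows that each segment produces few correct outputs. Our forest construction is similar in spirit to Beame's [1991] bound for listing unique elements. Beame et al. [1994] and Klauck et al. [2007] combined segments with communication bounds. Our key lemma is a Gaussian form of the corruption bound [Razborov, 1992], whose connection with direct products was developed by Beame et al. [2006].

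### 1.2 Contributions

Theorem 8 determines the trade-off between samples, memory and passes, for every number of passes and all edge strengths that are at least inverse polynomial in $p$. Once there are enough samples to identify the graph, only the total number $qm$ of sample reads matters. The upper bound is attained by an algorithm using $\tilde O(p^2/\kappa^2)$ arithmetic operations.

The lower bound in Theorem 8 assumes that the output consists of adjacency lists, with the nodes in any order. Theorem 9 removes this assumption when memory is sublinear and edges are strong, and also allows random access. To our knowledge, it is the first unconditional superlinear time lower bound for graphical model selection that applies to all small-space algorithms.

Both lower bounds come from the cost of ruling out a dependence. To close an adjacency list, the learner must exclude further neighbors. To report even one edge, it must exclude a third variable that explains the correlation.

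## 2 Problem Statement

We observe independent samples $X^1,\dots,X^m$ from $\mathcal N(0,\Sigma)$ on $\mathbb R^p$. The edges of the graph are the off-diagonal support of $\Theta=\Sigma^{-1}=[\theta_{ij}]$.

**Definitions and assumptions.** Fix constants $\Gamma\ge2$ and $C_0>0$. The class $\mathcal G(p,\kappa)$ consists of the models satisfying
$$\Gamma^{-1}I\preceq\Theta\preceq\Gamma I,\qquad |\theta_{ij}|\ge\kappa\sqrt{\theta_{ii}\theta_{jj}}\quad\text{on every edge}.$$
No separate degree bound is imposed. We assume that $p$ is sufficiently large and $p^{-C_0}\le\kappa\le1/2$, and write
$$\Lambda=\log p,\qquad \Psi=\frac{p^2}{s+\kappa^4s^2}.$$
Implicit constants, and the generic constants $c,C$, depend only on $\Gamma$ and $C_0$. A tilde hides powers of $\Lambda$.

**Access to the data.** An algorithm keeps an $s$-bit state between steps and has a write-only output.

- A *$q$-pass algorithm* takes $qm$ steps. It sees the samples in the order $X^1,\dots,X^m$, repeated $q$ times, with one whole sample visible at each step.
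- A *random-access algorithm* probes one real entry $X^t_j$ of its choice at each step.

In the lower bounds, each step may be an arbitrary measurable function of the state, the visible data, the step number and a random seed. The last two are not charged to memory.

**Output.** In *adjacency-list format*, the algorithm prints each node followed by its complete, delimited list of neighbors. It may choose the order of the nodes adaptively. In *edge-list format*, it prints the edges in any order. An algorithm *learns* a class if its whole output is correct with probability at least $2/3$ for every model in the class.

## 3 Overview of the Algorithm

Fix a node $i$ and let $w=(-\theta_{ij}/\theta_{ii})_{j\ne i}$, so that $\mathbb E[X_i\mid X_{\bar i}]=w\cdot X_{\bar i}$. The support of $w$ is the neighborhood of $i$. We find it by iterative hard thresholding [Blumensath and Davies, 2009], which keeps every iterate sparse. Set
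$$\epsilon=\frac1{2\Gamma^2},\qquad \tau=\frac{\epsilon\kappa}{2\Gamma},\qquad T=\Big\lceil\frac1\epsilon\log\frac{2\Gamma^2}\tau\Big\rceil,$$
$$k=\min\{p,\lceil9\Gamma^4/\tau^2\rceil\},\qquad n=\lceil C\kappa^{-2}\Lambda^3\rceil .$$
Divide the samples into *runs* of length $Tn$, discarding any remainder. Divide each run into batches of size $n$ with labels $1,\dots,T$.

> **Algorithm 1** (neighborhood of node $i$). Start with $v^0=0$. For $t=1,\dots,T$ and each $j\ne i$:
>
> 1. Let $\hat c^t_j$ be the average of $(X_i-v^{t-1}\cdot X_{\bar i})X_j$ over a prescribed batch with label $t$. The batch may depend on $i$ and $j$.
> 2. Set $u^t_j=v^{t-1}_j+\hat c^t_j/\Gamma$ and $v^t_j=u^t_j\,\mathbf 1\{|u^t_j|\ge\tau\}$.
>
> Return the support of $v^T$.

We compute the averages for many pairs $(i,j)$ at once.

> **Algorithm 2** (graph recovery). Take the nodes $i$ in groups of size $a$. For each group and each iteration $t$, take the coordinates $j$ in chunks of size $b$. Process each resulting $a\times b$ *tile* using batch $t$ of the next run in the stream. After iteration $T$, print the group's adjacency lists and reuse its memory.

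Suppose that $O(s')$ words are available, where $s'\ge k$. The iterates will have at most $k$ nonzero entries, so they occupy $O(ak)$ words. There are two ways to process a tile.

- If $s'<n^2$, keep its $ab$ running sums. Take $a=\min\{p,\lfloor s'/k\rfloor\}$ and $b=\min\{p,\lfloor s'/a\rfloor\}$.
- If $s'\ge n^2$, store its $a$ residuals and $b$ coordinates for the whole batch. Take $a=b=\min\{p,\lfloor s'/n\rfloor\}$.

In both cases $b\ge k$, and the total number of tiles processed is
$$O\Big(T\Big(1+\frac{p^2}{\max\{s',(s'/n)^2\}}\Big)\Big).\tag{1}$$

## 4 Analysis and Resource Trade-offs

We first give the preliminary results, then bound what a short segment of any computation can print, and finally combine the two.

### 4.1 Preliminary Results

#### 4.1.1 Facts about Gaussian Vectors

**Lemma 1.**

1. Suppose that $(Y,Z)$ is a centered Gaussian vector with precision matrix $\begin{pmatrix}I&-W\\-W^\top&\Theta_0\end{pmatrix}$. Then $Y$ has precision matrix $I-W\Theta_0^{-1}W^\top$, and given $Y$ we have $\Theta_0Z\sim\mathcal N(W^\top Y,\Theta_0)$.
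2. Let $F$ be a vector-valued $\ell$-Lipschitz function of a standard Gaussian vector. For any event $\mathcal D$ of positive probability,
$$\|\mathbb E[F\mid\mathcal D]-\mathbb EF\|_2^2\le2\ell^2\log(1/\mathbb P(\mathcal D)).$$
3. Let $D,D'$ be symmetric with eigenvalues in $[11/12,1]$. Two experiments draw $\ell$ independent centered Gaussian vectors, with precision $D$ and $D'$ respectively, and apply the same random map to them. Then every event $\mathcal F$ satisfies
$$P_{D'}(\mathcal F)\le \exp(\ell\|D'-D\|_F^2)\,P_D(\mathcal F)^{1/2}.$$

*Proof.* These facts are standard; see Appendix A. ∎

#### 4.1.2 Recovery Guarantee for Thresholding

**Lemma 2.** With probability at least $1-1/p$, Algorithm 1 returns the correct neighborhood of every node, and all iterates have at most $k$ nonzero entries. Words of $O(\Lambda)$ bits suffice.

*Proof.* We compare the iterates with a sequence that is restricted to the true support and receives the same noise. The distance between the two contracts. Details are in Appendix B. ∎

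### 4.2 Bounding the Output of a Segment

#### 4.2.1 A Gaussian Location Model

Let $P_M$ be the law of $M+G$, where $G$ is a standard Gaussian matrix. Its columns are indexed by a set $V$, and its rows are divided into at most $L$ blocks. A superscript $\beta$ denotes restriction to block $\beta$. A *rectangle* is a product of measurable sets, one for each block.

Fix column vectors $y_i$, $i\in A$. To each candidate edge $e=(i,v)\in A\times V$ associate a matrix $U_e$ that equals $y_i$ or $-y_i$ in column $v$ and is zero elsewhere. For a sufficiently small absolute constant $c_0\le1/200$, assume that
$$\|y_i^\beta\|_2^2\le\frac{c_0}{\log(2L)},\qquad\big\|(y_i^\beta)_{i\in A}\big\|_{\rm op}^2\le\omega\qquad\text{for all }i,\beta.\tag{2}$$

The next lemma says that a union of few rectangles cannot rule out one extra edge. It applies even to exponentially unlikely events, which will allow us to iterate it.

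**Lemma 3.** Assume (2). Let $\mathcal E$ be a disjoint union of at most $e^H$ rectangles, let $K>0$, and let $\mathcal U\subseteq A\times V$ be nonempty with $\omega(H+LK)\le c_0|\mathcal U|$. Then for every $M$,
$$\frac1{|\mathcal U|}\sum_{e\in\mathcal U}P_{M+U_e}(\mathcal E)\ge\frac12\big(P_M(\mathcal E)-e^{-K}\big).$$

*Proof.* We may assume that $P_M(\mathcal E)\ge e^{-K}$. All expectations are under $P_M$. Define
$$g_{e\beta}=\langle U_e^\beta,G^\beta\rangle,\qquad \ell_{e\beta}=\exp\big(g_{e\beta}-\tfrac12\|U_e^\beta\|_F^2\big),\qquad f_{e\beta}=\min\{\ell_{e\beta},2\}.$$
For a rectangle $R$ of positive probability, let
$$\mu_{e\beta}=\mathbb E[f_{e\beta}\mid R]-\mathbb Ef_{e\beta},\qquad \nu_{e\beta}=\mathbb E[g_{e\beta}\mid R].$$

*One block.* Dropping subscripts, we claim that
$$\log\mathbb E[\ell\mid R]\ge\mu-2\mu^2-\nu^2-\frac1{50L}.\tag{3}$$
Write $\sigma^2=\|U_e^\beta\|_F^2$. Since $\mathbb E\ell=1$, condition (2) and a Gaussian tail bound give
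$$0\le\delta:=1-\mathbb Ef\le\mathbb E[\ell\,\mathbf 1\{\ell>2\}]=\mathbb P\big(\mathcal N(\sigma^2/2,\sigma^2)>\log2\big)\le\frac1{100L}.$$
Put $x=\mathbb E[f\mid R]=1+\mu-\delta$. If $x\ge1/2$, then
$$\log x\ge(x-1)-(x-1)^2\ge\mu-2\mu^2-2\delta,$$
which proves (3). If $x<1/2$, then $\mu<-0.49$, and Jensen's inequality gives
$$\log\mathbb E[\ell\mid R]\ge\nu-\sigma^2/2\ge-\nu^2-1/4-\sigma^2/2\ge\mu-\nu^2.$$
This also proves (3).

*Quadratic terms.* By (2), the map $G\mapsto(g_{e\beta})_{e,\beta}$ is $\sqrt\omega$-Lipschitz. Hence $G\mapsto(f_{e\beta})_{e,\beta}$ is $2\sqrt\omega$-Lipschitz. Part 2 of Lemma 1 yields
$$\sum_{e,\beta}(2\mu_{e\beta}^2+\nu_{e\beta}^2)\le18\omega\log(1/P_M(R)).$$
Now let $R$ be the random rectangle containing the data, conditional on $\mathcal E$. Its entropy is at most $H$, so $\mathbb E[\log(1/P_M(R))\mid\mathcal E]\le H+K$.

*Linear terms.* These average to a conditional expectation given $\mathcal E$ itself. By the same part of Lemma 1 and Cauchy–Schwarz,
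$$\mathbb E\Big[\sum_{e,\beta}\mu_{e\beta}\,\Big|\,\mathcal E\Big]=\sum_{e,\beta}\big(\mathbb E[f_{e\beta}\mid\mathcal E]-\mathbb Ef_{e\beta}\big)\ge-\sqrt{8\omega KL|\mathcal U|}.$$

*Combining the blocks.* The blocks are independent given $R$, so $P_{M+U_e}(R)/P_M(R)=\prod_\beta\mathbb E[\ell_{e\beta}\mid R]$. The average of this ratio over $R$ is $P_{M+U_e}(\mathcal E)/P_M(\mathcal E)$. Applying Jensen's inequality over $e$ and $R$, and then (3), gives
$$\log\frac{\sum_eP_{M+U_e}(\mathcal E)}{|\mathcal U|P_M(\mathcal E)}\ge-\sqrt{\frac{8\omega KL}{|\mathcal U|}}-\frac{18\omega(H+K)}{|\mathcal U|}-\frac1{50}\ge-\log2.\qquad∎$$

Suppose that we add $j$ edges in succession, each uniform in a set $\mathcal U$ that satisfies the hypothesis and may depend on the earlier choices. Induction gives
$$\mathbb E\,P_{M+U_{e_1}+\dots+U_{e_j}}(\mathcal E)\ge2^{-j}P_M(\mathcal E)-e^{-K}.\tag{4}$$

**Lemma 4.** Assume (2), with $|A|=a$ and $|V|=h$. Let $B\subseteq A\times V$ contain each element independently with probability $\alpha\le1/100$, and let the data have mean $\sum_{e\in B}U_e$. Suppose that
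$$j=\lfloor\alpha ah/32\rfloor\ge1,\qquad \omega(H+3Lj)\le c_0ah/2.$$
If an estimator $\hat B$ is constant on the cells of a partition into at most $e^H$ rectangles, then $\mathbb P(\hat B=B)\le3\cdot4^{-j}$.

*Proof.* Let $\pi$ be the prior. Fix a value $B_0$ with $|B_0|\le ah/4$, and put $\mathcal E=\{\hat B=B_0\}$. The supersets of $B_0$ with $j$ extra elements have equal prior weights. Their total weight is at least
$$\binom{ah-|B_0|}{j}\alpha^j\pi(B_0)\ge\Big(\frac{\alpha ah}{2j}\Big)^j\pi(B_0)\ge16^j\pi(B_0).$$
Apply (4) with $K=3j$, always adding an edge that is not yet present. At least $ah/2$ choices remain at each step. Thus $\mathbb P(\mathcal E)\ge16^j\pi(B_0)\big(2^{-j}\mathbb P(\mathcal E\mid B=B_0)-8^{-j}\big)$, which rearranges to
$$\mathbb P(\hat B=B=B_0)\le8^{-j}\mathbb P(\hat B=B_0)+4^{-j}\pi(B_0).$$
Sum over $B_0$, and add $\mathbb P(|B|>ah/4)\le(4e\alpha)^{ah/4}\le4^{-j}$. ∎

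#### 4.2.2 Random Bipartite Models

In this subsection assume that $s\ge p$ and $\Psi\ge\Lambda^{10}$. Put $k_0=\min\{p,\kappa^{-2}\}$ and $r=pk_0/s$. For either value of $k_0$ we have $\Psi\le r^2$, so $k_0\ge r\ge\Lambda^5$. Choose
$$h=\Big\lfloor\frac p2\Big\rfloor,\quad d=\frac{k_0}{\Lambda^2},\quad a=\Big\lceil\frac{64s}d\Big\rceil,\quad b=\Big\lfloor\frac1{\kappa^2\Lambda^2}\Big\rfloor,\quad L=\Big\lfloor\min\Big\{\frac p{k_0},\frac r{\Lambda^4}\Big\}\Big\rfloor.\tag{5}$$
Then $L\ge1$, $d\ge\Lambda^3$, $ad=\Theta(s)$ and $a=\Theta(p\Lambda^2/r)=o(p)$.

Take $h$ *hubs* and a set $V$ of $h$ other nodes, leaving one node isolated if $p$ is odd. Join each hub to each node of $V$ independently with probability $\alpha=d/h$. Give each edge an independent uniform weight in $\{-\kappa,\kappa\}$. Let $W$ be the weighted adjacency matrix and set $\Theta=I-W$. If $\|W\|_{\rm op}>1/4$, use $\Theta=I$ instead. The model always belongs to $\mathcal G(p,\kappa)$. Its samples are grouped into at most $p^2$ blocks of size $b$.

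For a set $A$ of hubs, define
$$\Theta_0=(I-W)_{A^c,A^c},\qquad W_A=W_{A,A^c},\qquad Q^A=W_A\Theta_0^{-1}W_A^\top.$$

**Lemma 5.** With probability $1-o(1)$, the following event $\mathcal T$ holds.

1. $\|W\|_{\rm op}\le1/4$, and every degree is at most $2d$.
2. Every set $A$ of $a$ hubs satisfies $\sum_{i\ne i'}(Q^A_{ii'})^2\le F:=8\kappa^2(\alpha a^2+2a\Lambda)$.
3. In every block $\beta$, every hub $i$ satisfies $\|X_i^\beta\|_2^2\le Cb$, and every set $A$ of $a$ hubs satisfies $\|X_A^\beta\|_{\rm op}^2\le C(b+a\Lambda)$.

*Proof.* See Appendix C. ∎

**Lemma 6.** Suppose that a deterministic program makes at most $L$ visits to blocks in a fixed order, with repetitions allowed, and retains $O(s\Lambda)$ bits after each visit. Its final state specifies $a$ hubs and an adjacency list for each. The probability that $\mathcal T$ holds and all these lists are correct is at most $2^{-(2-o(1))s}$.

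*Proof.* Fix the set $A$ of reported hubs; we take a union bound over $A$ at the end. Condition on the signs of all potential edges and on the edges at hubs outside $A$. This fixes $\Theta_0$. We may assume that $\Theta_0\succeq I/2$, since otherwise $\mathcal T$ fails. The remaining edge set $B\subseteq A\times V$ has the prior of Lemma 4.

The program sees $\ell\le Lb$ distinct samples. Write each of them as $(Y,Z)=(X_A,X_{A^c})$.

*Making $Y$ independent of $B$.* By Lemma 1, $Y$ has precision $I-Q^A$. On $\mathcal T$ we have $0\preceq Q^A\preceq I/12$. Let $D$ be the diagonal part of $I-Q^A$, rounded up to multiples of $1/\ell$. There are at most $\ell^a$ possible matrices $D$, and
$$\ell\|I-Q^A-D\|_F^2\le\ell F+a.\tag{6}$$

For each fixed $D$, consider the modified experiment
$$Y\sim\mathcal N(0,D^{-1}),\qquad\Theta_0Z\mid Y\sim\mathcal N(W_A^\top Y,\Theta_0).$$
It is defined for every $B$. Let $\mathcal F$ be the event that the program reports $A$ with the lists $B$, and that the samples of $Y$ obey the bounds in part 3 of Lemma 5.

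*Reducing to the location model.* Split the noise in $\Theta_0Z$ into independent parts with covariances $I/2$ and $\Theta_0-I/2$. Condition on all samples of $Y$, on the second noise part, and on the coordinates of the first part outside $V$. Each sample is now a fixed function of one row of the location model, with $y_i=\sqrt2\kappa\,(Y_i^t)_{t\le\ell}$.

If $Y$ obeys the bounds above, then $\|y_i^\beta\|_2^2=O(\Lambda^{-2})$. Hence (2) holds with $\omega=O(\Lambda^{-2}+\kappa^2a\Lambda)$.

Once the states after all visits are specified, each visit constrains only its own block. The state sequences therefore partition the data into at most $e^H$ rectangles, with $H=O(Lad\Lambda)$. For $j=\lfloor ad/32\rfloor\ge2s$, the choices (5) give
$$\frac{\omega(H+3Lj)}{ah}=O\Big(\frac{Ld}{p\Lambda}+\frac{L\Lambda^2\kappa^2s}{p}\Big)=O(\Lambda^{-2}),$$
where we used $\kappa^2s/p\le1/r$. By Lemma 4, the event $\mathcal F$ has probability at most $3\cdot4^{-j}$ in the modified experiment.

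*Returning to the original model.* For each $B$ satisfying parts 1 and 2 of Lemma 5, apply part 3 of Lemma 1 together with (6). Bound the term for the relevant $D$ by the sum over all $D$. Then average over $B$, using concavity of the square root, and sum over $A$. The desired probability is at most
$$p^a\,\ell^a\,e^{\ell F+a}\,\sqrt3\;2^{-j}.$$
Here $a\log(p\ell)=O(a\Lambda)=o(j)$, and
$$\frac{\ell F}{j}=O\Big(\frac{La}{p\Lambda^2}+\frac L{d\Lambda}\Big)=O\Big(\frac Lr+\frac{L\Lambda}{k_0}\Big)=o(1).$$
The bound is therefore $2^{-(1-o(1))j}$. ∎

#### 4.2.3 Forests with Hidden Mediators

Fix $\lfloor p/10\rfloor$ disjoint pairs $\{i,i'\}$, and let $V$ be the remaining nodes. Independently, declare each pair *direct* or *mediated* with equal probability. Assign the mediated pairs distinct, uniformly random mediators in $V$.

For a parameter $0<\rho\le1/4$, a direct pair and a mediated triple $(i,i',v)$ have respective precision matrices
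$$\begin{pmatrix}1-\rho^2&-\rho^2\\-\rho^2&1-\rho^2\end{pmatrix},\qquad\begin{pmatrix}1&0&-\rho\\0&1&-\rho\\-\rho&-\rho&1\end{pmatrix}.$$
The other nodes are independent standard Gaussians. These models are forests of maximum degree two in $\mathcal G(p,\rho^2)$, and $\{i,i'\}$ is an edge exactly when the pair is direct.

The first matrix is the Schur complement of the second, so the law of the pair variables does not depend on the configuration. Given the pair variables, the nodes of $V$ are independent with variance one. A mediator has mean $\rho(X_i+X_{i'})$, and the others have mean zero.

**Lemma 7.** Let $\log_2p\le s\le cp$ and $a=16s$. Suppose that a deterministic program reports either a set of $a$ pairs or nothing. Call it successful if it reports a set consisting only of direct pairs.

1. If it makes at most $p/4$ probes, it succeeds with probability at most $(2/3)^a$.
2. Let $\rho=c_1/\Lambda$ for a sufficiently small constant $c_1$. Suppose that the program reads at most $L=\lfloor p/s\rfloor$ whole samples in a fixed order, with repetitions allowed, and retains $O(s\Lambda)$ bits, which determine its report. Conditional on any values of the pair variables bounded by $5\sqrt\Lambda$, it succeeds with probability at most $2^{1-4s}$.

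*Proof.* Fix a possible report $A$ and condition on the configuration of the pairs outside $A$. All $2^a$ choices of mediated pairs in $A$ are equally likely. At least $0.7p$ nodes of $V$ are always unused.

For part 1, also fix the set $V_0\subseteq V$ of probed columns. The event $\mathcal E_{A,V_0}$ of this outcome depends only on the pair variables and the columns in $V_0$. Its probability is unchanged if pairs of $A$ receive mediators outside $V_0$. A given set of $j$ mediators avoids $V_0$ with probability at least $2^{-j}$. Consequently,
$$\mathbb P(\mathcal E_{A,V_0})\ge\sum_{j=0}^a\binom aj2^{-j}\;\mathbb P(\mathcal E_{A,V_0},\text{ all pairs of }A\text{ direct}).$$
The sum of the coefficients is $(3/2)^a$. Summing over the disjoint events $\mathcal E_{A,V_0}$ proves the claim.

For part 2, use the location model with one sample per block and $y_i^t=\rho(X_i^t+X_{i'}^t)$. Condition (2) holds with $\omega=O(a\rho^2\Lambda)$. The event $\mathcal E_A$ of reporting $A$ is a disjoint union of at most $e^H$ rectangles, with $H=O(Ls\Lambda)$. For $K=3a\Lambda$ we have $\omega(H+LK)=O(c_1^2ap)$.

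Start with all pairs of $A$ direct and mediate $j=a/4$ of them, each time choosing a uniform remaining pair and a uniform unused node. There are at least $ap/2$ choices at every step, so (4) applies. Since $\binom aj\ge4^j$, we obtain
$$\mathbb P(\mathcal E_A,\text{ all pairs of }A\text{ direct})\le2^{-j}\mathbb P(\mathcal E_A)+2^jp^{-3a}.$$
Summing over the at most $p^a$ reports gives at most $2^{1-j}$. ∎

### 4.3 Graph Recovery and Sample Complexity

We now apply these bounds to whole computations.

**Theorem 8.** Under the assumptions of Section 2, the following hold for adjacency-list output.

1. Suppose that $s\ge C\Lambda\min\{p,\kappa^{-2}\}$ and
$$m\ge\frac{\Lambda^C}{\kappa^2},\qquad qm\ge\frac{\Lambda^Cp^2}{\kappa^2(s+\kappa^4s^2)}.$$
Then Algorithm 2 learns $\mathcal G(p,\kappa)$ with $s$ bits of memory, $q$ passes and error probability at most $1/p$.
2. If $s\ge p$, every $q$-pass algorithm that learns $\mathcal G(p,\kappa)$ with $s$ bits of memory satisfies
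$$m\ge\frac c{\kappa^2},\qquad qm\ge\frac{c\,p^2}{\Lambda^{10}\kappa^2(s+\kappa^4s^2)}.$$

*Proof.* For part 1, use Lemma 2 and take $s'=\Theta(s/\Lambda)$. The stream supplies $q\lfloor m/(Tn)\rfloor$ runs, and by (1) the algorithm needs $\tilde O(1+\Psi)$ of them.

For part 2, two different single-edge models of strength $\kappa$ have Kullback–Leibler divergence $O(\kappa^2)$. Pinsker's inequality gives $m\ge c/\kappa^2$. This proves both claims when $\Psi<\Lambda^{10}$.

Otherwise, use the prior and parameters of Section 4.2.2. Pad $m$ to a multiple of $b$, which at most doubles it. Divide the $qm/b$ block visits into segments of $L$ visits. Suppose for a contradiction that there are at most $h/(a+1)$ segments. In particular, there are at most $p^2$ blocks.

By Lemma 5 and averaging, we can fix the seed so that, with probability at least $1/2$, the output is correct and $\mathcal T$ holds. Each segment boundary interrupts at most one list. On such a run, some segment therefore prints $a$ complete hub lists.

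For each segment and each of its $2^s$ possible starting states, form a program that simulates the segment from that state. The program records the first $a$ complete hub lists of length at most $2d$. It uses $s+O(ad\Lambda)=O(s\Lambda)$ bits, so Lemma 6 applies. A union bound gives
$$1/2\le p\,2^s\,2^{-(2-o(1))s},$$
a contradiction. Hence
$$qm=\Omega(bLh/a)=\Omega\big(\kappa^{-2}Lr/\Lambda^4\big).$$
Finally, $2Lr\ge\min\{p^2/s,\,r^2/\Lambda^4\}\ge\Psi/\Lambda^4$. ∎

For $s\le\kappa^{-4}$, the trade-off has the form found by Dagan and Shamir [2018]. Their bound has the advantage of applying to a single edge, whereas ours uses many edges and does not require $\kappa$ to be small.

For $s\ge\kappa^{-4}$, halving the memory quadruples the number of reads. At a nearly optimal sample size the data consist of $N=\tilde\Theta(p/\kappa^2)$ numbers, and for $\max\{p,\kappa^{-4}\}\le s\le N$ the optimal number of passes is
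$$q=\tilde\Theta\big((N/s)^2\big).$$
Thus $qs$ can be polynomially larger than the input. Simulating the whole algorithm by one communication protocol could not prove this, because the players could simply exchange their data.

For $q=1$, a nearly optimal sample size requires $\tilde\Omega(\min\{p^2,p/\kappa^2\})$ bits. This is enough memory to hold either the sample covariance matrix or the samples themselves.

**Theorem 9.** Let $\log_2p\le s\le cp$. Suppose that an algorithm with $s$ bits of memory learns the forests of maximum degree two in $\mathcal G(p,\kappa)$, in edge-list format.

1. If it has random access and $\kappa\le1/16$, it makes $\Omega(p^2/s)$ probes in the worst case, however many samples are available.
2. If it makes $q$ passes and $\kappa\le c/\Lambda^2$, then $qm=\Omega(p^2/s^2)$.

If $1/\kappa$ is polylogarithmic in $p$ and $s$ exceeds a suitable power of $\Lambda$, both bounds are attained up to logarithmic factors on all of $\mathcal G(p,\kappa)$.

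*Proof.* Use the prior of Section 4.2.3. For part 1, take $\rho=1/4$ and segments of $\lfloor p/4\rfloor$ probes. For part 2, take $\rho=c_1/\Lambda$ and segments of $\lfloor p/s\rfloor$ steps. In the latter case we may assume $m\le p^2$, so all pair variables are bounded by $5\sqrt\Lambda$ with probability $1-o(1)$.

At least $p/30$ pairs are direct with probability $1-o(1)$. Fix a seed for which these events and correctness hold together with probability at least $1/2$. If there are at most $p/(480s)$ segments, then on every such run some segment prints $16s$ distinct direct pairs.

For each segment and starting state, apply Lemma 7 to the program that records the first $16s$ distinct pairs $\{i,i'\}$ printed. This gives
$$1/2\le p\,2^s\,2^{1-4s}\le2/p,$$
a contradiction. There are therefore $\Omega(p/s)$ segments, which proves both lower bounds.

The matching multi-pass bound is part 1 of Theorem 8. With random access, run Algorithm 1 on groups of $\Theta(s/(n\Lambda))$ nodes, using one fixed batch for each iteration. One sweep through the batch, column by column, forms and stores the residuals of the group. A second sweep computes their correlations with each column. Each group uses $2Tnp$ probes, for a total of $\tilde O(p^2/(\kappa^4s))$. ∎

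**Runtime.** A tile costs $O(na(b+k))=O(nab)$ arithmetic operations. Algorithm 2 therefore uses $O(Tnp^2)=\tilde O(p^2/\kappa^2)$ operations at every memory size, apart from skipping unused input. The random-access version has the same cost.

For fixed $\kappa\le1/16$ and sufficiently large polylogarithmic memory, the time complexity of graph selection is thus $\tilde\Theta(p^2)$. Moreover, any algorithm running in time $p^{2-\delta}$, for fixed $0<\delta<1$, needs $\Omega(p^\delta)$ bits. The forests used here also satisfy the assumptions of Chaturvedi and Scarlett [2020], with their parameters $\lambda$, $\theta_{\max}$ and $\nu_{\max}$ bounded by constants.

## 5 Conclusion

We have characterized, up to logarithmic factors, the samples, passes and memory needed to recover the neighborhoods of a well-conditioned Gaussian model. We have also shown that graph selection in small space takes nearly quadratic time, even with random access.

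Two restrictions remain. The hard models in Theorem 8 have degree close to $\min\{p,\kappa^{-2}\}$, and we do not determine the dependence on $\kappa$ at bounded degree. For unordered edge lists, our bounds are tight only when $\kappa$ is at least inverse polylogarithmic. It is open whether that format permits fewer passes when the edges are weaker.

## References

- P. Beame. A general sequential time-space tradeoff for finding unique elements. *SIAM J. Comput.*, 1991.
- P. Beame, T. Pitassi, N. Segerlind and A. Wigderson. A strong direct product theorem for corruption and the multiparty communication complexity of disjointness. *Comput. Complexity*, 2006.
- P. Beame, M. Tompa and P. Yan. Communication-space tradeoffs for unrestricted protocols. *SIAM J. Comput.*, 1994.
- T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
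- A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
- T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.*, 2016.
- A. Chaturvedi and J. Scarlett. Learning Gaussian graphical models via multiplicative weights. *AISTATS*, 2020.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
- S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
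- J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.
- H. Klauck, R. Špalek and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.*, 2007.
- A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.*, 2006.
- S. Misra, M. Vuffray and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.
- M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. Preprint, 2020.
- A. Pensia, D. Gupta, K. Verchand, V. Sharan and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591, 2026.
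- A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.
- G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- W. Wang, M. Wainwright and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.

# Supplementary Material

## A Proof of Lemma 1 (Facts about Gaussian Vectors)

Part 1 follows by completing the square in the density.

For part 2, let $z$ be a unit vector and put $f=\langle z,F-\mathbb EF\rangle$. Gaussian concentration [Boucheron et al., 2013, Theorem 5.5] states that $\mathbb Ee^{tf}\le e^{t^2\ell^2/2}$. By Jensen's inequality,
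$$t\,\mathbb E[f\mid\mathcal D]\le t^2\ell^2/2+\log(1/\mathbb P(\mathcal D)).$$
Optimize over $t$ and $z$.

For part 3, let $\lambda_i$ be the eigenvalues of $D^{-1/2}(D'-D)D^{-1/2}$. They satisfy $|\lambda_i|\le1/11$ and $\sum_i\lambda_i^2\le2\|D'-D\|_F^2$. The second moment of the likelihood ratio of one vector is
$$\prod_i\frac{1+\lambda_i}{\sqrt{1+2\lambda_i}}\le\exp\Big(\sum_i\lambda_i^2\Big).$$
Independence and Cauchy–Schwarz give the claim.

## B Proof of Lemma 2 (Recovery by Thresholding)

Comparison with an estimator that knows the support is a familiar device in the analysis of thresholding; see, for example, Ndaoud [2020].

Fix $i$. The assumptions give $\|w\|_2\le\Gamma^2$, and $|w_j|\ge\kappa/\Gamma=2\tau/\epsilon$ on the support of $w$. Put $J=I-\Sigma_{\bar i\bar i}/\Gamma$, so that $\|J\|_{\rm op}\le1-2\epsilon$. The update can be written as
$$u^t-w=J(v^{t-1}-w)+\xi^t,\qquad\xi^t=\big(\hat c^t-\Sigma_{\bar i\bar i}(w-v^{t-1})\big)/\Gamma.$$
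Let $\Pi$ be the projection onto the support of $w$. Define
$$\bar v^0=w,\qquad\bar u^t-w=J(\bar v^{t-1}-w)+\xi^t,\qquad\bar v^t=\Pi\bar u^t.$$
Then
$$\bar u^t-w=\sum_{t'\le t}(J\Pi)^{t-t'}\xi^{t'},\qquad u^t-\bar u^t=J(v^{t-1}-\bar v^{t-1}).\tag{7}$$

**Noise.** The vector $v^{t-1}$ depends only on batches with labels below $t$. Condition on these batches, and suppose that $\|v^{t-1}\|_2\le3\Gamma^2$. Fix $z$ with $\|z\|_2\le1$, and let $z_\beta$ be its restriction to the coordinates computed from batch $\beta$.

The variable $\langle z,\xi^t\rangle$ is a sum of independent centered products of two Gaussians. Batch $\beta$ contributes $n$ terms, each with subexponential norm $O(\|z_\beta\|_2/n)$. Since $\sum_\beta\|z_\beta\|_2^2\le1$, Bernstein's inequality gives
$$\mathbb P(|\langle z,\xi^t\rangle|>\gamma)\le2e^{-cn\gamma^2}\qquad(0<\gamma\le1).$$
Take $\gamma=\epsilon\tau/(2T)$. Apply a union bound over $i$, $t$ and the rows $z$ of the deterministic matrices $(J\Pi)^l$, $0\le l<T$. As $T=O(\Lambda)$, our choice of $n$ makes the total failure probability at most $1/(2p)$.

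**Precision.** The algorithm uses polynomially many sample entries. With probability at least $1-1/(2p)$, all of them have absolute value at most $p$. Round these entries and the vectors $u^t$ to a sufficiently fine inverse-polynomial grid, and include the resulting error in $\xi^t$. Whenever $\|v^{t-1}\|_2\le3\Gamma^2$, this error has Euclidean norm at most $\epsilon\tau/(2T)$, and all stored numbers need $O(\Lambda)$ bits.

**Contraction.** Work on the two events above, and suppose inductively that all earlier iterates have norm at most $3\Gamma^2$. By (7), $\|\bar u^t-w\|_\infty\le\epsilon\tau$. We claim that for every coordinate $j$,
$$(1-\epsilon)|v^t_j-\bar v^t_j|\le|u^t_j-\bar u^t_j|.$$
This is immediate if both sequences keep the coordinate or both discard it. Otherwise there are two cases.

- If only the algorithm keeps it, then $|u^t_j|\ge\tau$ and $|\bar u^t_j|\le\epsilon\tau$.
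- If only the algorithm discards it, then $|u^t_j|<\tau$ and $|\bar u^t_j|\ge\tau/\epsilon$.

The claim follows in both cases. Combining it with (7) and $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$ gives
$$\|v^t-\bar v^t\|_2\le(1-\epsilon)^t\Gamma^2.$$
Also $\|\bar v^t\|_2\le2\|w\|_2$, so $\|v^t\|_2\le3\Gamma^2$ and the induction continues. Every nonzero entry of $v^t$ has magnitude at least $\tau$, so there are at most $k$ of them.

Finally, $\|v^T-\bar v^T\|_2\le\tau/2$. Outside the true support, the entries of $v^T$ are below the threshold and hence vanish. On the true support, $|\bar v^T_j|\ge\tau/\epsilon$, so $v^T_j\ne0$.

## C Proof of Lemma 5 (Typical Bipartite Models)

We use standard random matrix bounds from Vershynin [2018].

**Part 1.** The matrix $W$ is a sum of independent centered symmetric matrices of norm at most $\kappa$, with variance parameter $\kappa^2d$. The matrix Bernstein inequality gives
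$$\mathbb P(\|W\|_{\rm op}>1/4)\le2p\exp\big(-c/(\kappa^2d+\kappa)\big)=o(1),$$
since $\kappa^2d\le\Lambda^{-2}$ and $\kappa\le\Lambda^{-5/2}$. The degree bound follows from Chernoff's inequality and $d\ge\Lambda^3$.

**Part 2.** Fix $A$ and condition on the edges at the other hubs. We may assume that $\Theta_0\succeq\frac34I$, since otherwise part 1 fails. Reveal the independent rows $w_1,\dots,w_a$ of $W_A$ in order. Then
$$\sum_{i\ne i'}(Q^A_{ii'})^2=2\sum_iw_i^\top M_iw_i,\qquad M_i=\sum_{i'<i}\Theta_0^{-1}w_{i'}w_{i'}^\top\Theta_0^{-1}.$$
Replace $M_i$ by zero if its operator norm exceeds one. This changes nothing when $\|W\|_{\rm op}\le1/4$. Now $M_i$ is determined by the earlier rows, $0\preceq M_i\preceq I$, and $\operatorname{tr}M_i\le a$.

For a uniform sign vector $\sigma$, a standard Gaussian vector $g$ and $0\preceq M\preceq I$,
$$\mathbb Ee^{\sigma^\top M\sigma/4}=\mathbb Ee^{\langle M^{1/2}g,\sigma\rangle/\sqrt2}\le\mathbb Ee^{g^\top Mg/4}=\det(I-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.$$
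Apply this conditional on the support of $w_i$, and then average over the support:
$$\mathbb E\big[e^{w_i^\top M_iw_i/(4\kappa^2)}\,\big|\,w_1,\dots,w_{i-1}\big]\le\prod_{v\in V}\big(1+\alpha(e^{(M_i)_{vv}/2}-1)\big)\le e^{\alpha a}.$$
By iterated conditioning and Markov's inequality, $2\sum_iw_i^\top M_iw_i$ exceeds $F$ with probability at most $p^{-2a}$. A union bound over $A$ proves part 2.

**Part 3.** Conditional on the model, $\Sigma\preceq2I$. For any fixed block and any set $A'$ of columns, the Gaussian operator norm bound gives
$$\mathbb P\big(\|X_{A'}^\beta\|_{\rm op}>\sqrt2(\sqrt b+\sqrt{|A'|}+t)\big)\le2e^{-ct^2}.$$
Take $t^2=C|A'|\Lambda$, and apply a union bound over the at most $p^2$ blocks and the sets of sizes $1$ and $a$. Since $b\ge\Lambda$, both stated bounds follow.
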